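\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\epsilon}
\newcommand{\g}{\gamma}
\newcommand{\w}{\omega}
\newcommand{\nb}{\nabla}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\diag}{diag}

\title{The Sharp Second-Order Convergence Rate for the Modified Equation of Asynchronous Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic modified equation of asynchronous stochastic gradient descent (ASGD), with friction $\g$, for a loss whose Hessian stays within $\e$ of $\w^2I$. The known convergence rates for this equation, beginning with that of Zhu and Ying, fall short of the rate for the quadratic loss by a term of order $\e$. We prove that for $\g<2\w$ the worst $L^2$ rate over all such losses and all dimensions is
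\[
\frac\g2-\frac{\g\,(\w^2-2\g^2)_+}{\w^2(\w^2+\g^2)(9\w^2-2\g^2)}\,\e^2+O(\e^{5/2}).
\]
There is thus no first-order term, and a second-order slowdown appears exactly when the learning rate exceeds eight times the threshold of Zhu and Ying. For $\g>2\w$ we identify the first-order term for each loss.
\end{abstract}

\section{Introduction}

Large learning problems are trained on many workers at once. In asynchronous stochastic gradient descent (ASGD) no worker waits for the others, so gradients are evaluated at outdated parameters. One would like to know how much these delays slow down the training.

Optimization guarantees for ASGD are given in \cite{hogwild,MBEW}, among many other papers, and \cite{MZHR} showed that geometric delays act like momentum. An, Lu and Ying \cite{ALY} derived a stochastic modified equation for ASGD. It describes an oscillator with friction $\g$ whose potential is the loss $f$. The noise acts on the position and the friction on the velocity, so the steady state is in general not explicit. Zhu and Ying \cite{ZY} used the method of Arnold and Erb \cite{AE} to study losses that differ from $\w^2|\theta|^2/2$ by a perturbation of size $\e$. Their rate is that of the quadratic loss minus $C\e$.

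Later work leaves the order of this error unchanged. The synchronous coupling estimates of Dalalyan and Riou-Durand \cite{DRD} and Monmarch\'e \cite{Mon23} do not depend on where the noise acts, so they apply to this equation. They need only Hessian bounds and are free of the dimension. They give the optimal worst-case rate for $\g\ge2\w$, but for $\g<2\w$ they lose a term of order $\e$. The entropy estimates for perturbed quadratic potentials in \cite{AE,AAS} have a similar error. Exponential $L^2$ convergence to non-equilibrium steady states of kinetic equations is proved in \cite{IOS,Mon25}, without a sharp rate. More is known for the classical kinetic Fokker--Planck equation, whose steady state is a Gibbs measure. Rates of optimal order are obtained in \cite{CLW,FLL}, and Arnold and Toshpulatov \cite{AT} obtain rates close to $\g/2$ under bounds on the third derivatives of the potential. Those proofs use the explicit steady state.

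This note determines the worst-case rate to second order when $\g<2\w$, which is the range of learning rates recommended in \cite{ZY}. Two difficulties arise. First, the term of order $\e$ cancels only after averaging over the steady state, so a pointwise estimate in a fixed norm does not see the cancellation. We deal with this by reducing the semigroup to the exponential of one $2d\times2d$ matrix. Second, this matrix involves time correlations of the Hessian in the unknown steady state, which in high dimension can be almost singular with respect to the unperturbed Gaussian. We compare the two stationary processes on Wiener space, where the comparison is uniform in the dimension. Our conclusions are as follows.
\begin{itemize}
\item For $\g<2\w$, every loss with $\|\nb^2f-\w^2I\|\le\e$ has rate $\g/2+O(\e^2)$, uniformly in the dimension and the noise level.
\item The worst such rate is $\g/2-c_*\e^2+O(\e^{5/2})$, with an explicit constant $c_*$.
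\item The constant $c_*$ is positive exactly when $\g^2<\w^2/2$. This adds an upper threshold for the learning rate to the lower one in \cite{ZY}; see Remark \ref{rmk:eta}.
\item For $\g>2\w$, the first-order term is determined by the Hessian averaged over the steady state.
\end{itemize}

Section \ref{sec:model} recalls the model. Section \ref{sec:main} states the results and outlines the argument, and Section \ref{sec:proof} proves the main theorem. The appendices contain the semigroup estimates and the transfer to the norm used in \cite{ZY}.

\section{PDE for the density of the ASGD model}\label{sec:model}

To minimize an average $f$ of sample losses $f_i$ on $\R^d$, ASGD performs the updates
\[
\theta_{k+1}=\theta_k-\eta\nb f_{i_k}(\theta_{k-\tau_k}).
\]
Here $\eta$ is the learning rate, $i_k$ is a uniform random index, and the delay $\tau_k$ equals $l$ with probability $(1-\kappa)\kappa^l$. In the time variable $t=k\sqrt{\eta(1-\kappa)}$, the modified equation of \cite{ALY} is
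\begin{equation}\label{sde}
d\Theta_t=Y_t\,dt+\tau\,dW_t,\qquad dY_t=-\nb f(\Theta_t)\,dt-\g Y_t\,dt,\qquad \g=\sqrt{(1-\kappa)/\eta},
\end{equation}
where $W$ is a standard Brownian motion. As in \cite{ZY}, the noise level $\tau>0$ is a constant. All our results concern \eqref{sde}, not the discrete iteration. The law $\psi_t$ of $(\Theta_t,Y_t)$ solves
\begin{equation}\label{pde}
\partial_t\psi+y\cdot\nb_\theta\psi-\nb f(\theta)\cdot\nb_y\psi=\g\nb_y\cdot(y\psi)+\frac{\tau^2}2\Delta_\theta\psi .
\end{equation}
For $f=\w^2|\theta|^2/2$ the steady state is a Gaussian $M$, and the sharp exponential rate \cite{AE} is
\begin{equation}\label{mu}
\mu=\tfrac12\operatorname{Re}\big(\g-\sqrt{\g^2-4\w^2}\big).
\end{equation}

For the losses considered below, \eqref{sde} has a unique invariant law $\pi$, with a density $F$. Let $P_t$ be the Markov semigroup, write $\pi\phi=\int\phi\,d\pi$, and set
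\[
N_f(t)=\|P_t-\pi\|_{L^2(\pi)\to L^2(\pi)},\qquad \lambda(f)=-\lim_{t\to\infty}t^{-1}\log N_f(t).
\]
The fluctuation $h(t)=\psi_t/F-1$ equals $(P_t-\pi)^*h(0)$. Hence $N_f(t)$ is the best constant in the inequality $\|h(t)\|_{L^2(\pi)}\le N_f(t)\|h(0)\|_{L^2(\pi)}$, and $\lambda(f)$ is the exact convergence rate of \eqref{pde}.

\section{Main results and proof sketch}\label{sec:main}

\begin{assumption}\label{as}
The loss $f$ is in $C^2(\R^d)$, and for some $\e>0$ the matrix $B(\theta)=\nb^2f(\theta)-\w^2I$ has operator norm at most $\e$ for all $\theta$.
\end{assumption}

Let $\Lambda(\e)$ be the infimum of $\lambda(f)$ over all dimensions and all $f$ satisfying Assumption \ref{as}. Let $\alpha_f\in[-\e,\e]$ be the smallest eigenvalue of $\bar B=\int B\,d\pi$. For $\g<2\w$ put
\begin{equation}\label{cstar}
c_*=\frac{\g\,(\w^2-2\g^2)_+}{\w^2(\w^2+\g^2)(9\w^2-2\g^2)} .
\end{equation}

\begin{theorem}\label{thm}
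Let $\g,\w>0$ with $\g\ne2\w$. There are $\e_0,C>0$, depending only on $\g$ and $\w$, such that under Assumption \ref{as} with $\e\le\e_0$,
\[
\|h(t)\|_{L^2(\pi)}\le Ce^{-\lambda t}\|h(0)\|_{L^2(\pi)}\qquad\text{for all }t\ge0,
\]
where
\begin{equation}\label{rates}
\lambda=\begin{cases}\dfrac\g2-c_*\e^2-C\e^{5/2}&\text{when }\g<2\w,\\[3mm]
\mu+\dfrac{\alpha_f}{\sqrt{\g^2-4\w^2}}-C\e^2&\text{when }\g>2\w.\end{cases}
\end{equation}
These rates are sharp in the following sense.
\begin{itemize}
\item[(i)] When $\g<2\w$, every such $f$ has $\lambda(f)\le\g/2+C\e^2$, and
\begin{equation}\label{worst}
\frac\g2-c_*\e^2-C\e^{5/2}\le\Lambda(\e)\le\frac\g2-c_*\e^2+C\e^3 .
\end{equation}
If $c_*>0$, a slowdown of order $\e^2$ already occurs for $d=1$.
\item[(ii)] When $\g>2\w$, every such $f$ has $\lambda(f)\le\mu+\alpha_f/\sqrt{\g^2-4\w^2}+Cd\e^2$.
\end{itemize}
\end{theorem}

Zhu and Ying measure the fluctuation with the Gaussian weight $M$. The same rates hold in their norm.

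\begin{corollary}\label{cor}
For all $\g,\w>0$ there are $\e_0,t_0>0$ such that under Assumption \ref{as} with $\e\le\e_0$,
\[
\Big\|\frac{\psi_t-F}M\Big\|_{L^2(M)}\le C_f\,N_f(t-t_0)\,\Big\|\frac{\psi_0-F}M\Big\|_{L^2(M)}\qquad\text{for all }t\ge t_0 .
\]
Here $C_f$ depends on $\g,\w,\tau,d,f$. In particular, the left side decays at the rates \eqref{rates}.
\end{corollary}

\begin{remark}
\textbf{How does this compare with the theorem of Zhu and Ying?}
Theorem 3.2 of \cite{ZY} has an error linear in the perturbation and asks for $H^1$ initial data. Two points of its statement need care. First, the exponent printed there is twice \eqref{mu}. The eigenvalue that defines it in the proof gives \eqref{mu}, and we compare with that value. Second, the hypotheses include a uniform bound on $(\nb f(\theta)-\w^2\theta)\cdot y$. Since $y$ ranges over $\R^d$ for each $\theta$, this bound forces the perturbation to vanish. Assumption \ref{as} keeps only a bound on the derivative of the perturbation, without the factor $d$ required in \cite{ZY}.
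\end{remark}

\begin{remark}\label{rmk:known}
\textbf{What does synchronous coupling give?}
For $\g<2\w$, coupling in the norm adapted to the quadratic loss gives the rate $\g/2-\e/\sqrt{4\w^2-\g^2}$. For $\g\ge2\w$ and $0<\e<\w^2$ it gives the exact worst case
\begin{equation}\label{over}
\Lambda(\e)=\tfrac12\big(\g-\sqrt{\g^2-4\w^2+4\e}\big),
\end{equation}
which is $\w-\sqrt\e$ at critical damping. These facts are in substance contained in \cite{DRD,Mon23}; we recall the argument at the end of Section \ref{sec:proof}. Together, \eqref{worst} and \eqref{over} describe $\Lambda(\e)$ for small $\e$ at every friction.
\end{remark}

\begin{remark}\label{rmk:eta}
\textbf{Can the learning rate be too large?}
Let $s=\eta\w^2/(1-\kappa)=\w^2/\g^2$. For the quadratic loss, every $s>1/4$ gives the same exponent $(1-\kappa)/2$ per step, and $s=1/4$ is the threshold found in \cite{ZY}. For fixed $s>1/4$, \eqref{worst} shows that the worst exponent per step is
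\[
\frac{1-\kappa}2\left[1-\frac{2s\,(s-2)_+}{(s+1)(9s-2)}\Big(\frac\e{\w^2}\Big)^2+O(\e^{5/2})\right].
\]
So the exponent $(1-\kappa)/2$ survives all perturbations to second order exactly when
\[
\frac{1-\kappa}{4\w^2}<\eta\le\frac{2(1-\kappa)}{\w^2}.
\]
\end{remark}

The proof follows the gradient of $P_t\phi$. Its fluctuation around its $\pi$-average decays faster than the average itself. We eliminate the fluctuation by a standard spectral reduction (see \cite{Kato}) and obtain a matrix $G$ for which $N_f(t)$ is comparable to $e^{-\mu t}\|e^{tG}\|$ (Lemma \ref{lem:red}). For linear drifts an exact identity of this kind is known \cite{ASS}. When $\g<2\w$, the first-order part of $G$ only shifts the frequencies of the oscillator. The second-order part is an integral of the autocorrelation of $B(\Theta_t)$, of the form familiar from the mean motion of an oscillator with random frequency \cite{BFP,vK}. Lemma \ref{lem:In} finds the worst value of this integral for the Gaussian process, and Lemma \ref{lem:corr} transfers the bound to \eqref{sde}. A Lyapunov function for $G$ then gives the decay, and an explicit sequence of losses gives the sharpness.

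\section{Proof of Theorem \ref{thm}}\label{sec:proof}

Dividing $(\Theta,Y)$ by $\tau$ replaces $f$ by $\tau^{-2}f(\tau\,\cdot)$ and preserves Assumption \ref{as}, so we take $\tau=1$. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $\g,\w$, and $\e$ is small in terms of $\g,\w$. Matrices carry the operator norm. For functions, $\|\cdot\|$ and $\la\cdot,\cdot\ra$ refer to $L^2(\pi)$, and a subscript $M$ refers to $L^2(M)$.

In linear coordinates $z\in\R^{2d}$ we write \eqref{sde} as $dZ_t=b(Z_t)\,dt+\Xi\,dW_t$, and we write the transposed Jacobian of $b$ as $-\mu I+A+V(z)$. When $\g<2\w$, put $\nu=\sqrt{\w^2-\g^2/4}$ and take
\begin{equation}\label{under}
z=\big(y+\tfrac\g2\theta,\ \nu\theta\big),\qquad A=\nu J,\quad J=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad V=-\frac1\nu\begin{pmatrix}0&0\\B&0\end{pmatrix}.
\end{equation}
When $\g>2\w$, put $\delta=\sqrt{\g^2-4\w^2}$ and take
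\begin{equation}\label{overc}
z=\big(y+(\g-\mu)\theta,\ y+\mu\theta\big),\qquad A=\begin{pmatrix}0&0\\0&-\delta I\end{pmatrix},\qquad V=-\frac1\delta\begin{pmatrix}B&B\\-B&-B\end{pmatrix}.
\end{equation}
The case $\g=2\w$ is needed only for Corollary \ref{cor}. There we take $z=(y+\w\theta,\w\theta/2)$ and let $V$ be the part containing $B$; the symmetric part of $A$ is then at most $\mu/4$. In all cases $\|V\|\le C\e$, so
\begin{equation}\label{contr}
(z-z')\cdot(b(z)-b(z'))\le-\tfrac\mu2|z-z'|^2 .
\end{equation}
The symbol $\nb$ denotes the gradient in $z$, while $\nb_\theta,\nb_y$ refer to the coordinates $(\theta,y)$.

Let $W$ be a two-sided Brownian motion. By \eqref{contr}, the solutions started from $0$ at time $-T$ converge in $L^2$, as $T\to\infty$, to an adapted stationary solution $(Z_t)_{t\in\R}$. Its marginal is the unique invariant law $\pi$. Let $Z^\circ$ be the stationary solution for the loss $\w^2|\theta|^2/2$, driven by the \emph{same} $W$. We write $(\Theta^\circ,Y^\circ)$ for its components and $P^\circ_t$ for its semigroup. The pair $(Z,Z^\circ)$ is jointly stationary.

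Let $L$ be the generator of $P_t$, acting componentwise on $X=L^2(\pi;\R^{2d})$, and let $S_t$ be the semigroup on $X$ generated by its bounded perturbation $L+A+V$. Let $\cC$ be the class of $C^1$ functions with bounded gradient, which is dense in $L^2(\pi)$. The next proposition collects the basic estimates and is proved in Appendix \ref{app:A}.

\begin{proposition}\label{prop}
The following hold for $\phi\in\cC$.
\begin{itemize}
\item[(a)] $P_t\phi\in\cC$, $\ \nb P_t\phi=e^{-\mu t}S_t\nb\phi$, and $\|\nb P_t\phi\|\le e^{-\mu t/2}\|\nb\phi\|$.
\item[(b)] $\|\phi-\pi\phi\|\le C\|\nb\phi\|$.
\item[(c)] $\|\nb P_1\phi\|\le C\|\phi\|$. If $\phi$ depends only on $\theta$ and $0<t\le1$, then
\[
\|\nb P_t\phi\|\le Ct^{-1/2}\|\phi\|,\qquad\|\nb_yP_t\phi\|\le Ct^{1/2}\|\phi\|.
\]
\item[(d)] $N_f(t)\le Ce^{-\mu t/2}$.
\item[(e)] In $L^2$ of the underlying probability space,
\begin{align*}
\big\|\phi(Z_0)-\E[\phi(Z_0)\mid Z^\circ_0]\big\|_{L^2}&\le C\e\|\nb\phi\|,\\
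\big\|\phi(Z_0)-\E[\phi(Z_0)\mid\Theta^\circ_0]\big\|_{L^2}&\le C\e\|\nb\phi\|+C\|\nb_y\phi\|.
\end{align*}
\end{itemize}
\end{proposition}

Now let $\g\ne2\w$. Let $X_0\subset X$ consist of all constant vectors if $\g<2\w$, and of the constant vectors $(\xi,0)$ if $\g>2\w$. Put $X_1=X_0^\perp$. Both spaces are invariant under $P_te^{tA}$, so $L+A=A_0\oplus A_1$. The matrix $A_0$ is $\nu J$ or $0$, hence antisymmetric. By Proposition \ref{prop}(d), $\|e^{tA_1}\|\le Ce^{-ct}$. Write $V_{ij}:X_j\to X_i$ for the blocks of multiplication by $V$.

\begin{lemma}\label{lem:red}
There is a linear map $G$ of $X_0$ such that
\begin{equation}\label{G}
G=A_0+V_{00}+G_2+O(\e^3),\qquad G_2=V_{01}\int_0^\infty e^{tA_1}V_{10}e^{-tA_0}\,dt=O(\e^2),
\end{equation}
and
\begin{equation}\label{comp}
C^{-1}e^{-\mu t}\|e^{tG}\|\le N_f(t)\le Ce^{-\mu t}\|e^{tG}\|\qquad(t\ge0).
\end{equation}
If $f$ is invariant under an orthogonal matrix $O$, then $G$ commutes with $\diag(O,O)$.
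\end{lemma}

\begin{proof}
On the unit ball of operators $K:X_0\to X_1$, consider the equation
\[
K=\int_0^\infty e^{tA_1}\big(V_{10}+V_{11}K-KV_{00}-KV_{01}K\big)e^{-tA_0}\,dt .
\]
The right side has norm and Lipschitz constant at most $C\e$. So there is a unique solution, and it satisfies $\|K\|\le C\e$. Set $G=A_0+V_{00}+V_{01}K$. Then \eqref{G} holds. A symmetry $\mathcal O=\diag(O,O)$ acts on $X$ by $w\mapsto\mathcal Ow(\mathcal O^{-1}\cdot)$ and commutes with $P_t$, $A$, $V$ and the splitting. By uniqueness it commutes with $K$, hence with $G$.

The operator $e^{sA_1}Ke^{-sA_0}$ equals the same integral taken over $[s,\infty)$. Differentiating at $s=0$ shows that $K$ maps into the domain of $A_1$ and that
\[
KG=A_1K+V_{10}+V_{11}K .
\]
Write $S_tw=m_t+Km_t+u_t$ with $m_t\in X_0$ and $u_t\in X_1$. The last identity makes the evolution triangular:
\[
m_t'=Gm_t+V_{01}u_t,\qquad u_t'=(A_1+V_{11}-KV_{01})u_t .
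\]
Therefore
\begin{equation}\label{duh}
\|u_t\|\le Ce^{-ct}\|u_0\|,\qquad m_t=e^{tG}\Big(m_0+\int_0^te^{-sG}V_{01}u_s\,ds\Big).
\end{equation}
Since $A_0$ is antisymmetric, $\|e^{\pm tG}\|\le e^{C\e t}$, and so also $\|e^{tG}\|\ge e^{-C\e t}$. Thus \eqref{duh} gives $\|S_t\|\le C\|e^{tG}\|$. For $t\ge1$, Proposition \ref{prop}(a)--(c) yields
\[
\|P_t\phi-\pi\phi\|\le Ce^{-\mu t}\|S_{t-1}\nb P_1\phi\|\le Ce^{-\mu t}\|e^{tG}\|\,\|\phi\| .
\]
For $t\le1$ we use $N_f(t)\le1$. This proves the upper bound in \eqref{comp}.

For the lower bound take $\phi(z)=m\cdot z$ with a unit vector $m\in X_0$. Then $w=\nb\phi=m$ has $m_0=m$ and $u_0=-Km$. By \eqref{duh}, $m_t=e^{tG}(I+\mathcal E_t)m$, where $\mathcal E_t$ is linear and $\|\mathcal E_t\|\le C\e^2\le1/2$. Also
\[
e^{-\mu(t+1)}|m_{t+1}|\le\|\nb P_{t+1}\phi\|\le C\|P_t\phi-\pi\phi\|\le CN_f(t)\|\phi-\pi\phi\|\le CN_f(t).
\]
Taking the supremum over $m$ completes the proof.
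\end{proof}

In the next two lemmas $\g<2\w$. The $d$ coordinates of $(\Theta^\circ,Y^\circ)$ are independent. For each of them, stationarity of the second moments gives
\[
\E[\Theta^\circ Y^\circ]=-\frac12,\qquad\E[(Y^\circ)^2]=\frac{\w^2}{2\g},\qquad\sigma^2:=\E[(\Theta^\circ)^2]=\frac{\w^2+\g^2}{2\g\w^2}.
\]
The correlation $\rho(t)=\sigma^{-2}\E[\Theta^\circ_t\Theta^\circ_0]$ solves $\rho''+\g\rho'+\w^2\rho=0$ for $t>0$, with $\rho(0)=1$ and $\rho'(0+)=-1/(2\sigma^2)$. Hence
\begin{equation}\label{rho}
\rho(t)=e^{-a\nu t}(\cos\nu t-\beta\sin\nu t),\qquad a=\frac\g{2\nu},\qquad\beta=a\,\frac{\w^2-\g^2}{\w^2+\g^2}\in(-a,a).
\end{equation}

\begin{lemma}\label{lem:In}
Let $I_n=\int_0^\infty\sin^2(\nu t)\rho(t)^n\,dt$. Then $I_n\ge\min\{I_1,0\}=-2\nu^2c_*$ for every $n\ge1$.
\end{lemma}

\begin{proof}
For even $n$ we have $I_n\ge0$. Let $n$ be odd, put $\ell=n+2$ and $v(x)=\cos x-\beta\sin x$, and define
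\[
E_j=\int_0^\infty e^{-nax}(\sin x)^j\,v(x)^{\ell-j}\,dx\qquad(0\le j\le\ell).
\]
Then $\nu I_n=E_2$. For odd $j$ the integrand is nonnegative on $[0,\pi]$ and is multiplied by $-e^{-na\pi}$ under $x\mapsto x+\pi$, so $E_j\ge0$.

We have $(\sin x)'=v+\beta\sin x$ and $v'=-(1+\beta^2)\sin x-\beta v$. For $j\ge1$ the derivative of the integrand of $E_j$ has integral zero. This gives
\begin{equation}\label{rec}
jE_{j-1}=\big(na+(\ell-2j)\beta\big)E_j+(\ell-j)(1+\beta^2)E_{j+1},
\end{equation}
where the last term is absent for $j=\ell$. For odd $j$ with $3\le j\le n$ we have $|\ell-2j|\le n$, so the first term on the right is nonnegative. For $j=\ell$ its coefficient is
\[
na-\ell\beta=a-3\beta+(n-1)(a-\beta)\ge a-3\beta .
\]
Apply \eqref{rec} for $j=3,5,\dots,\ell$, and use the elementary integral $E_\ell=\ell!/\prod_{j=1,3,\dots,\ell}(j^2+n^2a^2)$. We obtain
\[
\nu I_n\ge\frac{2(a-3\beta)}{(1+n^2a^2)(9+n^2a^2)}\prod_{j=5,7,\dots,\ell}\frac{(j-1)(j-3)(1+\beta^2)}{j^2+n^2a^2},
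\]
with equality for $n=1$. Each factor of the product lies in $(0,1]$, because $(j-1)(j-3)\le\min\{j^2,n^2\}$ and $|\beta|<a$. So $I_n\ge\vartheta_nI_1$ for some $\vartheta_n\in(0,1]$, which gives $I_n\ge\min\{I_1,0\}$. Finally,
\[
1+a^2=\frac{\w^2}{\nu^2},\qquad9+a^2=\frac{9\w^2-2\g^2}{\nu^2},\qquad a-3\beta=\frac{\g(2\g^2-\w^2)}{\nu(\w^2+\g^2)},
\]
so $\min\{I_1,0\}=-2\nu^2c_*$.
\end{proof}

The next lemma asks for no regularity of the observables. This matters because we apply it to entries of the Hessian.

\begin{lemma}\label{lem:corr}
Let $g_1,g_2\in L^2(\pi)$ have mean zero and depend only on $\theta$. Then
\begin{gather}
\int_0^\infty\sin^2(\nu t)\,\la g_1,P_tg_1\ra\,dt\ge-(2\nu^2c_*+C\sqrt\e)\|g_1\|^2,\label{c1}\\
\Big|\int_0^\infty\sin(\nu t)\cos(\nu t)\big(\la g_1,P_tg_2\ra-\la g_2,P_tg_1\ra\big)dt\Big|\le C\sqrt\e\,\|g_1\|\|g_2\|.\label{c2}
\end{gather}
\end{lemma}

\begin{proof}
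By Proposition \ref{prop}(d) and density, we may assume $g_i\in\cC$ and $\|g_i\|=1$. Let $\zeta(t)$ be either of the two weights $\sin^2\nu t$ and $\sin\nu t\cos\nu t$. Run the semigroup for time $\e$ and set
\[
\phi_i=P_\e g_i,\qquad u_i(\Theta^\circ_0)=\E[\phi_i(Z_0)\mid\Theta^\circ_0].
\]
The functions $u_i$ have $M$-mean zero and $\|u_i\|_M\le1$. By Proposition \ref{prop}(c),
\begin{equation}\label{grad}
\e\|\nb\phi_i\|+\|\nb_y\phi_i\|\le C\sqrt\e .
\end{equation}
The first two steps prove that
\begin{equation}\label{claim}
\int_0^\infty\zeta(t)\la g_1,P_tg_2\ra\,dt=\int_0^\infty\zeta(t)\la u_1,P^\circ_tu_2\ra_M\,dt+O(\sqrt\e).
\end{equation}

\emph{Step 1: replacing $g_i$ by $\phi_i$.} On mean-zero functions, $\mathcal R=\int_0^\infty\zeta(t)P_t\,dt$ has norm at most $C$. The extension of $\zeta$ by zero to $t<0$ is $\nu$-Lipschitz, so $\|P_\e\mathcal R-\mathcal R\|\le C\e$. Hence $k=\mathcal R\phi_2$ satisfies $\|k-\mathcal Rg_2\|\le C\e$ and
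\[
\E|k(Z_\e)-k(Z_0)|^2=2\la k,k-P_\e k\ra\le C\e .
\]
It follows that $\la g_1-\phi_1,k\ra=\E\big[g_1(Z_\e)(k(Z_\e)-k(Z_0))\big]=O(\sqrt\e)$. Thus
\[
\la g_1,\mathcal Rg_2\ra=\la\phi_1,\mathcal R\phi_2\ra+O(\sqrt\e).
\]

\emph{Step 2: passing to the Gaussian process.} Define $T:L^2(\pi)\to L^2(M)$ by $T\phi(Z^\circ_0)=\E[\phi(Z_0)\mid Z^\circ_0]$. It is a contraction and preserves means. For $\phi\in\cC$ and $r\ge0$, the Markov property gives
\[
(TP_r\phi-P^\circ_rT\phi)(Z^\circ_0)=\E\big[\phi(Z_r)-T\phi(Z^\circ_r)\mid Z^\circ_0\big].
\]
This function has mean zero. By joint stationarity and Proposition \ref{prop}(e), its norm is at most $C\e\|\nb\phi\|$. For $t>0$ put $n=\lceil t\rceil$ and $r=t/n$, and write
\[
TP_t-P^\circ_tT=\sum_{j=0}^{n-1}P^\circ_{(n-1-j)r}(TP_r-P^\circ_rT)P_{jr}.
\]
Proposition \ref{prop}(a) for $P_t$ and (d) for $P_t^\circ$ now give
\begin{equation}\label{inter}
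\|TP_t\phi-P^\circ_tT\phi\|_M\le C\e(1+t)e^{-\mu t/2}\|\nb\phi\| .
\end{equation}
Applying Proposition \ref{prop}(e) to $P_t\phi_2$ and to $\phi_i$, we also have
\[
\big|\la\phi_1,P_t\phi_2\ra-\la T\phi_1,TP_t\phi_2\ra_M\big|\le C\e e^{-\mu t/2}\|\nb\phi_2\|,\qquad\|T\phi_i-u_i\|_M\le C\sqrt\e .
\]
Combine these bounds with \eqref{grad}, \eqref{inter} and the decay of $P^\circ_t$ on mean-zero functions. The result is
\[
\big|\la\phi_1,P_t\phi_2\ra-\la u_1,P^\circ_tu_2\ra_M\big|\le C\sqrt\e\,(1+t)e^{-\mu t/2}.
\]
Integrating against $\zeta$ and using Step 1 proves \eqref{claim}.

\emph{Step 3: the Hermite expansion.} Let $u_i^{(n)}$ be the Hermite component of $u_i$ of degree $n$ for the law $\mathcal N(0,\sigma^2I)$. The pair $(\Theta^\circ_0,\Theta^\circ_t)$ is Gaussian with cross-covariance $\sigma^2\rho(t)I$, so Mehler's formula gives
\[
\la u_1,P^\circ_tu_2\ra_M=\sum_{n\ge1}\rho(t)^n\la u_1^{(n)},u_2^{(n)}\ra_M .
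\]
This is symmetric in $u_1,u_2$, so \eqref{claim} implies \eqref{c2}. For $g_1=g_2$ and $\zeta=\sin^2\nu t$, the integral on the right of \eqref{claim} equals $\sum_nI_n\|u_1^{(n)}\|_M^2$. By Lemma \ref{lem:In} it is at least $-2\nu^2c_*$, which proves \eqref{c1}.
\end{proof}

\paragraph{The proof of Theorem \ref{thm}.}

\emph{Decay when $\g<2\w$.} Put $\tilde B=B-\bar B$ and $\Gamma(t)=\E[\tilde B(\Theta_0)\tilde B(\Theta_t)]$. By Proposition \ref{prop}(d), $\|\Gamma(t)\|\le C\e^2e^{-\mu t/2}$. Define
\[
\Gamma_1=\int_0^\infty\sin(\nu t)\cos(\nu t)\,\Gamma(t)\,dt,\qquad\Gamma_2=\int_0^\infty\sin^2(\nu t)\,\Gamma(t)\,dt .
\]
Recall that $e^{\nu tJ}=I\cos\nu t+J\sin\nu t$. For $m=(\xi,\chi)\in X_0$, the first component of $e^{tA_1}V_{10}e^{-tA_0}m$ is therefore $-\nu^{-1}\sin(\nu t)\,P_t\tilde B\,(\xi\cos\nu t-\chi\sin\nu t)$. Applying $V_{01}$ and integrating gives
\begin{equation}\label{G2}
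A_0+V_{00}=\begin{pmatrix}0&\nu I\\-\nu I-\bar B/\nu&0\end{pmatrix},\qquad G_2=\frac1{\nu^2}\begin{pmatrix}0&0\\\Gamma_1&-\Gamma_2\end{pmatrix}.
\end{equation}
Let $Q$ be the symmetric part of $G_2$, and put $Q_\pm=\frac12(Q\pm J^\top QJ)$. Then
\[
m\cdot Q_+m=\frac1{2\nu^2}\big(\chi\cdot\Gamma_1\xi-\xi\cdot\Gamma_1\chi-\xi\cdot\Gamma_2\xi-\chi\cdot\Gamma_2\chi\big).
\]
We have $\chi\cdot\Gamma(t)\xi=\sum_i\la(\tilde B\chi)_i,P_t(\tilde B\xi)_i\ra$ and $\sum_i\|(\tilde B\xi)_i\|^2\le\int|B\xi|^2d\pi\le\e^2|\xi|^2$. Apply Lemma \ref{lem:corr} to each component and sum over $i$, using the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{Qplus}
-C\e^2|m|^2\le m\cdot Q_+m\le(c_*\e^2+C\e^{5/2})|m|^2 .
\end{equation}

The matrix $Q_-$ is symmetric and anticommutes with $J$, so $Q_-J$ is symmetric. Our Lyapunov function is $m\cdot\Pi m$, where
\[
\Pi=\Pi_0+\nu^{-1}Q_-J=I+O(\e),\qquad\Pi_0=\diag(I+\nu^{-2}\bar B,\ I).
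\]
Since $\bar B$ is symmetric, \eqref{G2} shows that $\Pi_0(A_0+V_{00})$ is antisymmetric. Since $J^2=-I$, \eqref{G} gives
\[
\Pi G=\Pi_0(A_0+V_{00})+G_2-Q_-+O(\e^3).
\]
Hence $m\cdot\Pi Gm=m\cdot Q_+m+O(\e^3)|m|^2$. Along solutions of $m'=Gm$, \eqref{Qplus} now yields
\[
-C\e^2\,m\cdot\Pi m\le\frac12\frac d{dt}(m\cdot\Pi m)\le(c_*\e^2+C\e^{5/2})\,m\cdot\Pi m .
\]
So $C^{-1}e^{-C\e^2t}\le\|e^{tG}\|\le Ce^{(c_*\e^2+C\e^{5/2})t}$. By \eqref{comp}, this proves the first line of \eqref{rates}, the bound $\lambda(f)\le\g/2+C\e^2$, and the lower bound in \eqref{worst}.

\medskip
\emph{Sharpness when $\g<2\w$.} If $c_*=0$, the quadratic loss gives the upper bound in \eqref{worst}. Assume $c_*>0$, so that $I_1=-2\nu^2c_*$. Write $\theta=(x,u)\in\R\times\R^n$ and $\mathbf e=(1,0)$, and suppose $f$ is even in $u$. By Lemma \ref{lem:red}, $G$ preserves the plane spanned by $(\mathbf e,0)$ and $(0,\mathbf e)$. By \eqref{G2}, its trace on this plane is $-\nu^{-2}\mathbf e\cdot\Gamma_2\mathbf e+O(\e^3)$. Some eigenvalue has real part at least half of this trace, so \eqref{comp} gives
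\begin{equation}\label{test}
\lambda(f)\le\frac\g2+\frac{\mathbf e\cdot\Gamma_2\mathbf e}{2\nu^2}+C\e^3 .
\end{equation}
We also note that \eqref{contr}, Gronwall's inequality and stationarity imply
\begin{equation}\label{close}
\|Z_t-Z^\circ_t\|_{L^2}\le C\|\nb_\theta f-\w^2\theta\|_M .
\end{equation}

Let $R=n^{1/8}$ and $r(u)=(|u|^2+\sqrt n)^{1/2}-\sigma\sqrt n$, and take
\[
f_n(\theta)=\frac{\w^2}2|\theta|^2+\frac{\e R^2}{1+1/R}\,\sin\frac xR\,\sin\frac{r(u)}R .
\]
The Hessian of $(x,r)\mapsto R^2\sin(x/R)\sin(r/R)$ has eigenvalues $\pm\cos((x\pm r)/R)$, and its $r$-derivative is bounded by $R$. Moreover $|\nb_ur|\le1$ and $\|\nb_u^2r\|\le R^{-2}$. So $f_n$ satisfies Assumption \ref{as}.

We have $|\nb_\theta f_n-\w^2\theta|\le\e(|x|+|r(u)|)$ and
\[
|r(u)|\le\frac{\big||u|^2-\sigma^2n+\sqrt n\big|}{\sigma\sqrt n}.
\]
Thus $x$ and $r(u)$ are bounded in $L^2(M)$ uniformly in $n$, and by \eqref{close} $Z_t-Z_t^\circ$ is bounded in $L^2$. Since $x$ and $r(u)$ are $1$-Lipschitz, they are also bounded in $L^2(\pi)$. Now
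\[
B(\theta)\mathbf e=\frac\e{1+1/R}\Big(-\sin\frac xR\sin\frac rR,\ \ \cos\frac xR\cos\frac rR\,\frac u{r+\sigma\sqrt n}\Big).
\]
Let $U^\circ_t$ be the $u$-component of $\Theta^\circ_t$. The preceding bounds show that
\[
\Big|B(\Theta_t)\mathbf e-\e\Big(0,\frac{U^\circ_t}{\sigma\sqrt n}\Big)\Big|\longrightarrow0\qquad(n\to\infty)
\]
in probability. The fourth moments are bounded, so the convergence holds in $L^2$. Hence $\mathbf e\cdot\Gamma(t)\mathbf e\to\e^2\rho(t)$. By dominated convergence, $\mathbf e\cdot\Gamma_2\mathbf e\to\e^2I_1=-2\nu^2c_*\e^2$. Inserting this into \eqref{test} proves the upper bound in \eqref{worst}.

For $d=1$, \eqref{test} holds for every $f$. Take $f=\w^2\theta^2/2-\e R^2\sin(\theta/R)$ with $R$ fixed, so that $B=\e\sin(\theta/R)$. By \eqref{close}, as $\e\to0$,
\[
\e^{-2}\Gamma_2\longrightarrow e^{-\sigma^2/R^2}\int_0^\infty\sin^2(\nu t)\sinh\big(\sigma^2\rho(t)/R^2\big)\,dt=\sigma^2R^{-2}I_1+O(R^{-4}).
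\]
This limit is negative for large $R$, so $\lambda(f)\le\g/2-c\e^2$ for small $\e$.

\medskip
\emph{The case $\g>2\w$.} By \eqref{overc} and \eqref{G}, $G=-\bar B/\delta+O(\e^2)$. Its symmetric part is at most $-\alpha_f/\delta+C\e^2$, so \eqref{comp} gives the second line of \eqref{rates}. Along the segment from the symmetric matrix $-\bar B/\delta$ to $G$, all eigenvalues stay in the union of the $d$ discs of radius $C\e^2$ centred at the eigenvalues of $-\bar B/\delta$. By continuity, the component containing $-\alpha_f/\delta$ contains an eigenvalue of $G$. Its real part is at least $-\alpha_f/\delta-2Cd\e^2$, and \eqref{comp} gives (ii). \qed

\paragraph{The rates in Remark \ref{rmk:known}.}
The proofs of Proposition \ref{prop}(a)--(d) use only the Hessian bounds and a contraction inequality such as \eqref{contr}. They show that $\lambda(f)$ is at least the contraction rate. In \eqref{under} the symmetric part of $A+V$ is at most $\e/(2\nu)$, which gives the first rate. For $\g\ge2\w$, use \eqref{overc} with $\w^2-\e$ in place of $\w^2$. Then $0\le B\le2\e I$ and $\delta^2\ge4\e$, so the symmetric part $\diag(-B/\delta,\,B/\delta-\delta I)$ of $A+V$ is nonpositive. This gives the rate \eqref{over}, and the loss $(\w^2-\e)|\theta|^2/2$ attains it.

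\appendix
\section*{Appendices}

\section{The proof of Proposition \ref{prop}}\label{app:A}

Let $\Phi(t,s)$ be the Jacobian of the flow from time $s$ to time $t$ along a solution, and let $\Phi^\circ(t,s)$ be that of the linear flow. By \eqref{contr} and Duhamel's formula,
\begin{equation}\label{flow}
\|\Phi(t,s)\|\le e^{-\mu(t-s)/2},\qquad\|\Phi(t,s)-\Phi^\circ(t,s)\|\le C\e(t-s)e^{-\mu(t-s)/2}.
\end{equation}

\paragraph{(a)} For the solution started at $z$ we have $\nb P_t\phi(z)=\E_z[\Phi(t,0)^\top\nb\phi(Z_t)]$. This gives $P_t\phi\in\cC$ and the norm bound. The matrix $\mathcal J_t=e^{\mu t}\Phi(t,0)^\top$ satisfies $\mathcal J_t=I+\int_0^t\mathcal J_s(A+V(Z_s))\,ds$. By the Markov property, the operators $\tilde S_tw(z)=\E_z[\mathcal J_tw(Z_t)]$ satisfy
\[
\tilde S_t=P_t+\int_0^t\tilde S_s(A+V)P_{t-s}\,ds .
\]
The only locally bounded solution of this equation is $S_t$.

\paragraph{(b) and (e)} Let $D$ be the Malliavin derivative over $\mathfrak H=L^2(\R;\R^d)$, with domain $\mathbb D^{1,2}$; see \cite[Sections 1.2 and 2.2]{Nua}. Let $\mathsf p$ be the orthogonal projection onto a closed subspace of $\mathfrak H$, and let $\mathcal F_{\mathsf p}$ be generated by the Wiener integrals of its elements. For $\Psi\in\mathbb D^{1,2}$ we have the conditional Gaussian Poincar\'e inequality
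\begin{equation}\label{cp}
\E\big|\Psi-\E[\Psi\mid\mathcal F_{\mathsf p}]\big|^2\le\E\big|(I-\mathsf p)D\Psi\big|_{\mathfrak H}^2 .
\end{equation}
Indeed, the conditional expectation acts on the $n$-th chaos as $\mathsf p^{\otimes n}$, and $I-\mathsf p^{\otimes n}$ is at most the sum of the $n$ projections that apply $I-\mathsf p$ in one factor.

Solutions started at a finite time belong to $\mathbb D^{1,2}$, with $D_sZ_t=\Phi(t,s)\Xi$ for $s$ between that time and $t$. The bound \eqref{flow}, the continuity of the Jacobian of $b$ and the closedness of $D$ extend this to the stationary solution. Regard $DZ_0$ as a random operator from $\mathfrak H$ to $\R^{2d}$. Then \eqref{flow} gives, almost surely,
\begin{equation}\label{mall}
\|DZ_0\|\le C,\qquad\|DZ_0-DZ^\circ_0\|\le C\e .
\end{equation}
Since $D(\phi(Z_0))=(DZ_0)^*\nb\phi(Z_0)$, taking $\mathsf p=0$ in \eqref{cp} proves (b). By \eqref{mall}, this derivative differs by at most $C\e|\nb\phi(Z_0)|$ from
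\[
(DZ^\circ_0)^*\nb\phi(Z_0)=(D\Theta^\circ_0)^*\nb_\theta\phi(Z_0)+(DY^\circ_0)^*\nb_y\phi(Z_0).
\]
The operators here are deterministic, because $Z^\circ_0$ is a Wiener integral. If $\mathsf p$ projects onto the range of $(DZ^\circ_0)^*$, then $\mathcal F_{\mathsf p}$ is generated by $Z^\circ_0$, and $I-\mathsf p$ annihilates the whole expression. If $\mathsf p$ projects onto the range of $(D\Theta^\circ_0)^*$, then $\mathcal F_{\mathsf p}$ is generated by $\Theta^\circ_0$, and $I-\mathsf p$ annihilates the first term on the right. These two choices in \eqref{cp} prove (e).

\paragraph{(c)} We use coupling by change of measure; see \cite{GW}, and \cite{WZ} for related gradient estimates. Let $(\Theta,Y)$ start from $z$, and let $(p_0,q_0)$ be the $(\theta,y)$-components of $z'-z$. We choose an adapted path $p_s$ and let $q_s$ solve
\[
q_s'=-\big(\nb_\theta f(\Theta_s+p_s)-\nb_\theta f(\Theta_s)\big)-\g q_s=-H_sp_s-\g q_s .
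\]
Here $H_s$ is symmetric with spectrum in $[\w^2-\e,\w^2+\e]$. Then $(\Theta+p,Y+q)$ solves \eqref{sde} from $z'$, with $W$ replaced by $W+\int(p_s'-q_s)\,ds$.

Suppose that $\int_0^t|p_s'-q_s|^2ds\le\mathcal K$ for a constant $\mathcal K$, and that $\phi(\Theta_t+p_t,Y_t+q_t)=\phi(\Theta_t,Y_t)$. By Girsanov's theorem, $P_t\phi(z')=\E_z[\varrho\,\phi(Z_t)]$, where $\E\varrho=1$ and $\E\varrho^r\le e^{r(r-1)\mathcal K/2}$ for $r>1$. H\"older's inequality gives
\begin{equation}\label{gir}
|P_t\phi(z')-P_t\phi(z)|^2\le(e^{\mathcal K}-1)P_t(\phi^2)(z),\qquad|P_t\phi(z')|^r\le e^{\frac{r\mathcal K}{2(r-1)}}P_t(|\phi|^r)(z).
\end{equation}

If $\phi$ depends only on $\theta$ and $t\le1$, take $p_s=(1-s/t)p_0$. Then $|q_s|\le C(|p_0|+|q_0|)$, so we may take $\mathcal K=C(|p_0|^2/t+t|q_0|^2)$. Let $z'\to z$ in the first inequality of \eqref{gir} and integrate against $\pi$. This proves the last two bounds in (c).

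For general $\phi$ and $t=1$, take the feedback
\[
p_s=(1-s)^2p_0+\frac{2s}{(\w^2-\e)(1-s)}\,q_s\qquad(0\le s<1).
\]
Then
\[
\frac d{ds}|q_s|\le\Big(|\g|+2-\frac2{1-s}\Big)|q_s|+C(1-s)^2|p_0| ,
\]
so $|q_s|\le C(1-s)^2|z-z'|$. It follows that $|p_s|+|q_s'|\le C(1-s)|z-z'|$ and $|p_s'|\le C|z-z'|$. Thus $p_1=q_1=0$, and we may take $\mathcal K=C|z-z'|^2$. The first inequality of \eqref{gir} completes (c). The second gives the Harnack inequality
\begin{equation}\label{har}
|P_1\phi(z')|^r\le\exp\Big(\frac{Cr}{r-1}|z-z'|^2\Big)P_1(|\phi|^r)(z)\qquad(r>1)
\end{equation}
for bounded or nonnegative measurable $\phi$. The proof of \eqref{har} did not use the sign of $\g$.

\paragraph{(d)} For $t\ge1$, parts (b), (a) and (c) give $\|P_t\phi-\pi\phi\|\le Ce^{-\mu t/2}\|\nb P_1\phi\|\le Ce^{-\mu t/2}\|\phi\|$. For $t\le1$ we use $N_f(t)\le1$. \qed

\section{The proof of Corollary \ref{cor}}

In this appendix $Z_t$ starts from a point $z$. We show that for $t\ge3$ and bounded measurable $\phi$,
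\begin{equation}\label{pt}
|P_t\phi(z)|\le C_f\exp\big(Ce^{-\mu t}|z|^2\big)\min\{\|\phi\|,\|\phi\|_M\}.
\end{equation}

The bound by $\|\phi\|$ follows the argument of Wang \cite{Wang}. Couple the solutions from $z$ and $z'$ synchronously up to time $t-1$, and then apply \eqref{har}. This gives
\[
|P_t\phi(z)|^2\le\exp\big(Ce^{-\mu t}|z-z'|^2\big)P_t(\phi^2)(z').
\]
Integrating in $\pi(dz')$ over a fixed ball of measure at least $1/2$ gives the bound.

For the bound by $\|\phi\|_M$ we estimate the transition density. The time-one flow has Jacobian determinant $e^{-\g d}$. Its inverse is the flow with drift $-b$, driven by a reversed Brownian motion; let $\hat P_t$ be the corresponding semigroup. A change of variables gives $\int\psi\,P_1\phi\,dz=e^{\g d}\int\phi\,\hat P_1\psi\,dz$. After the substitution $y\mapsto-y$, the reversed equation is \eqref{sde} with $-\g$ in place of $\g$. So $\hat P_1$ also satisfies \eqref{har}.

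Averaging \eqref{har} with $r=2$ over a unit ball shows that $P_1$ and $\hat P_1$ map $L^2(dz)$ boundedly into the bounded functions. Hence $Z_1$ has a density in $L^2(dz)$, with norm bounded uniformly in $z$. Consequently, for $t\ge2$, $Z_t$ has a density $p_t\le C_f$. In particular $\pi$ has a density. For $t\ge3$ we have $p_t=e^{\g d}\hat P_1p_{t-1}$, and \eqref{har} with $r=4/3$ gives
\begin{equation}\label{dens}
p_t(w)^{4/3}\le C_f\int_{|w'-w|\le1}\hat P_1(p_{t-1}^{4/3})(w')\,dw'\le C_f\,\mathbb P(|Z_t-w|\le1).
\end{equation}

Let $\Sigma=DZ^\circ_0(DZ^\circ_0)^*$ be the covariance of $M$, and put $|w|_\Sigma=|\Sigma^{-1/2}w|$. The operator $\Sigma^{-1/2}DZ^\circ_0$ has norm one, so \eqref{flow} gives $\|\Sigma^{-1/2}DZ_t\|\le1+C\e$. We use Gaussian concentration \cite{Led}: if $|D\Psi|_{\mathfrak H}\le l$, then $\mathbb P(\Psi\ge\E\Psi+s)\le e^{-s^2/(2l^2)}$ for $s\ge0$. Apply this to $\Psi=|Z_t|_\Sigma$, whose mean is at most $C_f+Ce^{-\mu t/2}|z|$ by \eqref{contr}. If $(1+C\e)^2\le10/9$, we obtain
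\[
\mathbb P(|Z_t-w|\le1)\le C_f\exp\big(-\tfrac25|w|_\Sigma^2+Ce^{-\mu t}|z|^2\big).
\]
By \eqref{dens}, $p_t(w)^2\le C_f\exp(-\frac35|w|_\Sigma^2+Ce^{-\mu t}|z|^2)$. Since $M$ is proportional to $\exp(-\frac12|w|_\Sigma^2)$, the Cauchy--Schwarz inequality completes the proof of \eqref{pt}.

By \eqref{mall} and Gaussian concentration, $e^{c|z|^2}$ is integrable for both $\pi$ and $M$. So \eqref{pt} provides a time $t_1$, depending only on $\g,\w$, for which $P_{t_1}$ is bounded from $L^2(M)$ to $L^2(\pi)$ and from $L^2(\pi)$ to $L^2(M)$. Put $t_0=2t_1$. For $t\ge t_0$, the identity $P_t-\pi=P_{t_1}(P_{t-t_0}-\pi)P_{t_1}$ gives
\[
\Big|\int\phi\,(\psi_t-F)\Big|=\Big|\int(P_t\phi-\pi\phi)(\psi_0-F)\Big|\le C_fN_f(t-t_0)\,\|\phi\|_M\,\Big\|\frac{\psi_0-F}M\Big\|_M .
\]
The corollary follows by taking the supremum over bounded $\phi$ with $\|\phi\|_M\le1$. \qed

\end{document}
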